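# THE LIMITS OF RISK ORDERINGS IN PARALLEL SEARCH

Claude

*Autonomous unpublished manuscript*

## Abstract

Projects with independent random yield times are carried out $m$ at a time, without preemption. Vishwanath [1987] asserts that when the yield times are ranked by mean preserving spreads, and the rewards are suitably ordered, the riskiest project should go first. We show that this is false, already for two machines and equal rewards. In that case, with four or more projects, every order that leaves the safest project last can be the only optimal one, up to exchanging the two projects that start together. Finding an optimal order is NP-hard, even if there are only two distributions and one is a spread of the other. An approximate version survives. Under exponential discounting, if the yield times are ranked by second order dominance and the expected utilities agree with that ranking, the ranked order loses through waiting at most $\min\{m,\,12+6\ln m\}$ times as much as any adaptive strategy.

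## 1.0 Introduction

A firm has $n$ projects to complete and can work on $m$ of them at once. The duration of each project, called its yield time, is random. Rewards arrive on completion and are discounted. The firm would like to know when a ranking of the individual projects tells it the best order in which to start them.

For equal rewards, Weber, Varaiya and Walrand [1986] showed that first order stochastic dominance is such a ranking: the stochastically shortest project should go first. Vishwanath [1987] admits random rewards and proposes a second ranking, by risk. According to her theorem, if each yield time is a mean preserving spread of the next, the riskiest project should go first.[1] This is correct on one machine, because the discount factor is convex in time. On parallel machines, Pinedo and Weiss [1987] proved the corresponding rule for certain simple families of distributions, with the expected sum of completion times (the flowtime) as a criterion.

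This paper examines how much a ranking by risk implies. For exact optimality it implies very little. On two machines it is compatible with any optimal arrangement of the $n-1$ riskiest projects. Unless P = NP, no efficiently computable rule can replace the one that fails. Both results follow from an exact formula: a small symmetric risk in a yield time pays off only when the two machines would otherwise tie for the last project. By choosing the possible yield times, one controls the positions in the order from which a project can break such a tie.

Earlier hardness results have different sources. Agnetis, Detti, Pranzo and Sodhi [2009] proved NP-hardness for a problem equivalent to deterministic discounted scheduling, which requires unequal rewards. Moseley, Pruhs, Uetz and Zhou [2026] proved that the optimal expected flowtime over adaptive strategies is #P-hard to compute. In their instances the number of machines grows, and the optimal strategy is known but hard to evaluate. In our flowtime instances there are two machines, and each order is easy to evaluate but the best one is hard to find.

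For approximate optimality the ranking implies a good deal. With arbitrary distributions, the flowtime guarantees of Möhring, Schulz and Uetz [1999] depend on coefficients of variation, and that of Im, Moseley and Pruhs [2015] is $O(\log^2 n+m\log n)$. Hwang [2026] shows that, even on two machines, every predetermined order can be worse than an adaptive strategy by a factor of order $\log n$. We prove that second order dominance removes the dependence on both $n$ and the distributions. The factor is at most 2 on two machines and $O(\log m)$ in general.

Section 2 gives the model and three theorems. Section 3 derives the formula for two machines, and section 4 gives two small examples. The theorems are proved in section 5. Section 6 concludes.

## 2.0 The Model and the Main Results

Project $j$ has yield time $X_j\ge0$ and reward $Z_j\ge 0$, both with finite means. The pairs $(X_j,Z_j)$ are independent. There are $m\ge2$ machines, and machine $i$ becomes available at time $\tau_i\ge0$. A project, once started, occupies its machine until completion. "Increasing" and "decreasing" are meant weakly, and $[k]=\{1,\dots,k\}$.

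An *order* is a permutation $\pi=(\pi_1,\dots,\pi_n)$. Whenever a machine is free, it takes the next project in the order. If $C_j$ is the completion time of project $j$, the utility and the flowtime of the order are

$$U(\pi)=\sum_j E[u(C_j,Z_j)],\qquad \Phi(\pi)=\sum_j E[C_j].$$

As in equation (1) of Vishwanath [1987], an order is *optimal* if it maximizes $U$ among orders. Write $\pi^*=(1,\dots,n)$.

Her assumptions (A.1)–(A.4) are smoothness and curvature conditions on $u$, satisfied by $u(t,z)=e^{-\rho t}z$. Her assumptions (B.1) and (B.2) concern rewards and hold trivially when all rewards equal 1. Her theorem says that $\pi^*$ is optimal if, in addition, either of the following holds.[2]

(B.3) Each $X_j$ is stochastically smaller than $X_{j+1}$.

(B.3)′ Each $X_j$ is a mean preserving spread of $X_{j+1}$.

Either condition implies second order dominance:

(C) $E[\varphi(X_j)]\le E[\varphi(X_{j+1})]$ for every $j<n$ and every increasing concave $\varphi$.

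By the *basic case* we mean $m=2$, $\tau_1=\tau_2=0$, and $Z_j=1$ for all $j$. Exchanging the first two entries of an order then has no effect.

**Theorem 1:** Consider the basic case, with any $u$ that satisfies (A.1)–(A.4) and has $\partial u(0,1)/\partial t<0$. Let $n\ge4$, and let $(i_1,\dots,i_{n-1})$ be any permutation of $[n-1]$. There are positive, finitely supported yield times satisfying (B.3)′ for which the only optimal orders are

$$(i_1,i_2,i_3,\dots,i_{n-1},n)\quad\text{and}\quad(i_2,i_1,i_3,\dots,i_{n-1},n).$$

**Theorem 2:** Consider the basic case, with $u(t,z)=e^{-\rho t}z$ for a fixed $\rho>0$. Given a list of $n$ finitely supported rational distributions satisfying (B.3)′, it is NP-hard to find an optimal order, even if the list contains only two distinct distributions. The same holds for finding an order that minimizes $\Phi$. For that criterion, the yield times and the denominators of the probabilities can be taken to be integers bounded by a polynomial in $n$.

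The third theorem compares $\pi^*$ with a wider class. A *strategy* selects projects one at a time, with increasing starting times. The next project, its machine and its starting time may depend on the outcomes of all projects selected earlier, and on an independent random device. Machines may be left idle. This class contains every nonpreemptive adaptive policy, since it even allows an outcome to be learned when the project starts. Under any strategy, the starting time of project $j$ is independent of $(X_j,Z_j)$.

**Theorem 3:** Assume (C), with any $m$ and $\tau$. Let $v_1\ge\dots\ge v_n\ge0$, and let $c$ be continuous, increasing and concave, with $c(0)=0$. If project $j$ starts at $S_j$ under $\pi^*$ and at $s_j$ under some strategy, then

$$\sum_j v_jE[c(S_j)]\le \min\{m,\ 12+6\ln m\}\sum_j v_jE[c(s_j)].\tag{1}$$

To interpret (1), let $u(t,z)=e^{-\rho t}\bar u(z)$ with $\bar u\ge 0$, and put $v_j=E[u(X_j,Z_j)]$ and $c(t)=1-e^{-\rho t}$. A strategy earns $\sum_jv_j-\sum_jv_jE[c(s_j)]$, so the sums in (1) are the utility lost through waiting. Under Vishwanath's assumptions the $v_j$ are decreasing, by her Proposition 1. Taking $v_j=1$ and $c(t)=t$ instead, and adding $\sum_j E[X_j]$ to both sums, gives the same factor for flowtime.

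## 3.0 Case m=2: The Value of a Small Risk

This section concerns the basic case with finitely supported yield times. If all yield times are multiplied by $\gamma>0$, the utility of $\pi$ becomes

$$n\,u(0,1)+\gamma\,\frac{\partial u(0,1)}{\partial t}\,\Phi(\pi)+o(\gamma).\tag{2}$$

Thus, when the derivative is negative and $\gamma$ is small, a strictly smaller flowtime gives a strictly larger utility. Rescaling preserves (B.3)′, so we may work with $\Phi$.

Put $N=n-1$. Let $D_k$ be the gap between the loads of the two machines after $k$ projects have been assigned. Then

$$D_0=0,\qquad D_k=|D_{k-1}-X_{\pi_k}|,$$

and the next project starts at $(X_{\pi_1}+\dots+X_{\pi_k}-D_k)/2$. When the means are equal, it follows that

$$\Phi(\pi)=\text{constant}-\tfrac12\sum_{k=1}^N E[D_k].\tag{3}$$

Here and below, a constant is a quantity independent of $\pi$.[3]

We use yield times of the following form. Fix a distribution on a finite set $\mathcal A$ of positive integers. Each project independently draws a *base time* $A$ from this distribution and an independent fair sign $\xi=\pm1$. Project $j$ then takes time

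$$X_j=A+\theta_j(A)\,\xi,\tag{4}$$

where

$$\theta_1(a)\ge\dots\ge\theta_n(a)\ge0\ \text{ for all }a,\qquad \sum_j\max_a\theta_j(a)<1.$$

These yield times are positive. They satisfy (B.3)′, since $\varphi(a+\theta)+\varphi(a-\theta)$ increases in $\theta\ge0$ for convex $\varphi$.

Given $\pi$, write the yield time in position $k$ as $A_k+\eta_k$, with $A_k$ the base time. Let $d_0=0$ and $d_k=|d_{k-1}-A_k|$. Call the sequence $(A_1,\dots,A_N)$ a *dead heat* if $d_N=0$.

**Proposition 1:** For yield times of the form (4), $\Phi(\pi)=\text{constant}-\frac12H(\pi)$, where

$$H(\pi)=E\big[I(d_N=0)\,|\eta_1+\dots+\eta_N|\big].$$

**Proof:** Put $e_k=D_k-d_k$, and let $\sigma_k\in\{-1,0,1\}$ be the sign of $d_{k-1}-A_k$. This difference is an integer, while by induction $|e_{k-1}-\eta_k|\le\sum_{i\le k}|\eta_i|<1$. Hence

$$e_k=\sigma_k(e_{k-1}-\eta_k)+I(d_k=0)\,|e_{k-1}-\eta_k|.\tag{5}$$

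Condition on $\mathbf A=(A_1,\dots,A_N)$. The $\eta_k$ are then independent and symmetric. By (5), $|e_k|=|e_{k-1}-\eta_k|$, whose law depends on $e_{k-1}$ only through the law of $|e_{k-1}|$. By induction, $|e_k|$ has the conditional law of $|\eta_1+\dots+\eta_k|$. Define

$$h_k=I(d_k=0)\,E\big[|\eta_1+\dots+\eta_k|\;\big|\;\mathbf A\big],$$

which is a function of $A_1,\dots,A_k$. Then (5) gives $E[e_k|\mathbf A]=\sigma_kE[e_{k-1}|\mathbf A]+h_k$. Therefore

$$\sum_{k=1}^NE[e_k]=\sum_{l=1}^NE\big[h_l\,(1+\sigma_{l+1}+\sigma_{l+1}\sigma_{l+2}+\dots+\sigma_{l+1}\cdots\sigma_N)\big].$$

Let $l<N$. On the event $d_l=0$ we have $\sigma_{l+1}=-1$, so the first two terms in the parenthesis cancel. Any remaining terms contain the factor $\sigma_{l+2}$, which is the sign of $A_{l+1}-A_{l+2}$. Exchanging $A_{l+1}$ and $A_{l+2}$ reverses this sign. It preserves the law of $\mathbf A$, and it leaves $h_l$, $\sigma_{l+1}$, $d_{l+2}$ and all later signs unchanged. These terms thus have expectation zero.

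Only $l=N$ contributes, and $E[h_N]=H(\pi)$. Since each $E[d_k]$ is a constant, (3) completes the proof. ∎

## 4.0 Examples

The first example shows that the theorem under (B.3)′ fails at an ordinary discount rate.

**Example 1:** Take the basic case with four projects and $u(t,z)=\beta^tz$, where $\beta=0.9$. Each of $X_2,X_3,X_4$ equals 2 or 4 with equal probability. The time $X_1$ equals 1, 3 or 4 with probabilities $\frac14,\frac14,\frac12$. It is obtained by spreading the value 2, so (B.3)′ holds.

Compare $\pi^*$ with $\pi=(2,3,1,4)$. The first two projects start at time 0, and the other starting times have the following distributions.

| Order | Position | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|---|
| $\pi^*$ | third | 1/4 | 3/8 | 1/8 | 1/4 |
| $\pi^*$ | fourth | 0 | 1/8 | 3/16 | 11/16 |
| $\pi$ | third | 0 | 3/4 | 0 | 1/4 |
| $\pi$ | fourth | 0 | 1/4 | 1/8 | 5/8 |

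Since $E[\beta^{X_1}]=0.7353$ and $E[\beta^{X_2}]=0.73305$, we obtain

$$U(\pi^*)\approx2.5481<2.5492\approx U(\pi).$$

The expected total waiting times are $95/16$ and $94/16$. Proposition 1, with the time scale doubled, explains the difference. The dead heats are $(4,2,2)$ and $(2,4,2)$. The risky project breaks one of them from the first position, but both from the third.

Given $X_2=t$, the two orders differ by an exchange of the first two of three projects, with $\tau=(0,t)$. Vishwanath's proof rules out a gain from this exchange by asserting that her function $\Delta(c,z)$ is concave in $c$ (her inequality (23)). That assertion is therefore false.

Nothing here contradicts the theorem under (B.3). The next example shows that, for positive finitely supported yield times, no further pair of distributions can be admitted to (B.3) if the theorem is to hold at all discount rates.

**Example 2:** Let $X$ and $Y$ be independent, positive and finitely supported, with $X$ not stochastically smaller than $Y$. Choose $T$ outside their supports with $\Pr(X<T)<\Pr(Y<T)$.

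Take five projects. Let $X_1=X$ and $X_2=Y$, and let the other three yield times equal a constant exceeding $T$ and both supports. The rewards are $1,1,1,1,0$, and $u(t,z)=e^{-\rho t}z$. Let $\tau=(0,\varepsilon,T,T)$ with $\varepsilon>0$ small.

Under $\pi^*$, the starting times of the four rewarding projects sum to

$$\varepsilon+\min(X,T)+\min(\varepsilon+Y,T).$$

Exchanging projects 1 and 2 lowers the expectation by $\varepsilon[\Pr(Y<T)-\Pr(X<T)]>0$. As in (2), $\pi^*$ is not optimal for small $\rho$.

## 5.0 Proofs of the Theorems

The first lemma is used to enumerate dead heats. When a dead heat is scheduled on two machines, it splits into two sequences with equal sums. Call this unordered pair its *arrangement*.

**Lemma 1:** Take two sequences of elements of $\mathcal A$, with $N$ terms in all, equal sums and different first terms. Run each without gaps from time 0, and suppose no two terms start at the same positive time. Then exactly two dead heats have this arrangement. They list the terms by starting time, with the two first terms in either order.

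In particular, suppose one sequence consists of copies of $f$. If the $i$th term of the other starts at time $t>0$, then it occupies position $i+\lceil t/f\rceil$.

**Proof:** Projects start in the order in which they are listed, so no other list is possible. Conversely, suppose the terms starting before time $t>0$ have been placed as prescribed, and the next term is to start at $t$. Its machine becomes free at $t$. The other machine is busy until its own next term starts, or until the common finishing time, and both are later than $t$. So the next term is also placed as prescribed. The last statement counts the terms that start earlier. ∎

**Proof of Theorem 1:** Put $f=n^n$. The set $\mathcal A$ consists of $f$ and the following positive integers, all distinct:

$$x_1=(N-1)f,\qquad x_2=n^2,\qquad y_2=(N-2)f+n^2,$$

$$x_k=(N-k+1)f-n^k,\qquad y_k=(k-3)f+n^k\qquad(3\le k\le N).$$

Call $x_1,\dots,x_N$ *marked*. Each marked value has probability $\varepsilon$, and each of the $N$ unmarked values has probability $q=1/N-\varepsilon$. The functions $\theta_j$ will vanish on unmarked values.

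We first find the dead heats containing exactly one marked term. Give the terms on its machine a plus sign and the others a minus sign, so that the signed sum is zero. Modulo $f$, this reads $\sum_{k=2}^N\kappa_kn^k\equiv0$, with integers satisfying $\sum|\kappa_k|\le N<n$. The sum has absolute value less than $f$, so it is zero. Considering its lowest nonzero term shows that every $\kappa_k=0$.

If the marked term is $x_g$, the signed count of $y_k$ is therefore zero for $k\neq g$. The signed count of $y_g$ is $-1$ if $g=2$, and $+1$ if $g\ge3$. The signed count of $f$ is then determined, and these counts already use all $N$ terms. The possibilities are as follows.

(i) $x_1$ is on one machine, and $N-1$ copies of $f$ are on the other.

(ii) $x_2$ and $N-2$ copies of $f$ are on one machine, and $y_2$ is on the other.

(iii) For some $g\ge3$, $x_g$ and $y_g$ are on one machine, and $N-2$ copies of $f$ are on the other.

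Let $M_g(k)$ count these dead heats with $x_g$ in position $k$. Lemma 1 gives $M_g(1)=M_g(2)=1$ for all $g$. For $3\le k\le N$, it gives $M_g(k)=2$ if $g=2$ or $g=k$, and $M_g(k)=0$ otherwise. Put $M_g(n)=0$.

For $r\in[N]$, let $P_r=\{k:i_k\le r\}$ be the positions intended for the $r$ riskiest projects. Define nonnegative integers

$$b_1^r=n+|P_r\cap[2]|-|P_r\setminus[2]|,\qquad b_2^r=n,\qquad b_g^r=I(g\in P_r)\quad(g\ge3).$$

Set $\theta_j(x_g)=\delta\sum_{r=j}^Nb_g^r$, with $\delta>0$ fixed and small enough for (4). The weights $w_k^r=\sum_gb_g^rM_g(k)$ are

$$w^r_1=w^r_2=2n+|P_r\cap[2]|,\qquad w_k^r=2n+2I(k\in P_r)\ \ (3\le k\le N),\qquad w_n^r=0.$$

Among sets of $r$ positions, the total weight is thus maximized exactly by $P_r$ and by its image under the exchange of positions 1 and 2.

Dead heats with no marked term contribute nothing to $H$. Those with two or more have total probability $O(\varepsilon^2)$. Hence

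$$H(\pi)=\varepsilon q^{N-1}\delta\sum_{r=1}^N\ \sum_{k:\pi_k\le r}w_k^r+O(\varepsilon^2).$$

The two orders in the theorem maximize every inner sum. Any order that does so has $\pi_k=i_k$ for $3\le k\le N$ and $\pi_n=n$, and so is one of the two. For small $\varepsilon$ they are therefore the only maximizers of $H$. By Proposition 1 and (2), they are the only optimal orders after rescaling. ∎

**Proof of Theorem 2:** It is NP-complete to decide whether a graph with $V$ vertices has an independent set of a given size $K$, where $1\le K\le V$ (Karp [1972]). Name the vertices $4,\dots,V+3$; they will be positions in the order. Let $N$ be the least integer that is at least $2V+5$ and is divisible by neither 2 nor 3. Let $n=N+1$.

We form a list of triples of nonnegative integers, each with sum $N-4$ and with some entries marked.

(a) For each edge $\{k,l\}$ with $k<l$, include $(k-3,\ l-k-1,\ N-l)$, with the last two entries marked.

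(b) For each $b=0,\dots,N-V-5$, include $(0,\ N-4-b,\ b)$, with the last entry marked.

Write the triples as $(\alpha_{g1},\alpha_{g2},\alpha_{g3})$ for $g\in[G]$. Put $\zeta_g=g+2Gg^2$, and give the entries the labels

$$\lambda_{g1}=1+10\zeta_g,\qquad\lambda_{g2}=2+10\zeta_g,\qquad\lambda_{g3}=-3-20\zeta_g.$$

Three labels, with repetition allowed, sum to zero only if they are the three labels of one triple. Indeed, reduction modulo 10 forces one label of each kind, and then $\zeta_g+\zeta_{g'}=2\zeta_{g''}$. Reduction modulo $2G$ gives $g+g'=2g''$. Then $g^2+g'^2=2g''^2$, so $g=g'=g''$.

Let $Q=N^2\max|\lambda_{gi}|$. The base time is uniform on the set $\mathcal A$ of the $3G+1$ distinct integers

$$f=3Q^2+3Q,\qquad a_{gi}=(3\alpha_{gi}+1)Q^2+(N-3)Q+\lambda_{gi}.$$

The value $a_{gi}$ is marked if the corresponding entry is. Since $a_{gi}-\alpha_{gi}f=Q^2+(N-3-3\alpha_{gi})Q+\lambda_{gi}$ lies strictly between $0$ and $2Q^2$, we have

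$$\alpha_{gi}f<a_{gi}<(\alpha_{gi}+1)f,\qquad a_{g1}+a_{g2}+a_{g3}=(N-3)f.\tag{6}$$

The first $n-K-1$ projects are *risky*: for them $\theta_j=1/n$ on marked values and $\theta_j=0$ elsewhere. The other $K+1$ projects are *safe*, with $\theta_j=0$.

We now find all dead heats. Sign the terms of a dead heat according to their machine. Let $\kappa_0$ be the signed count of the copies of $f$, and $\kappa$ the signed count of the other terms. Reducing the signed sum modulo $Q$ shows that the signed labels sum to zero. Dividing by $Q$ and reducing again gives

$$3\kappa_0+(N-3)\kappa=0.$$

In both steps the quantity in question has absolute value less than $Q$.

As $N$ is odd, $\kappa_0+\kappa$ is odd, and so $\kappa\ne0$. As 3 does not divide $N$, it divides $\kappa$. Thus $|\kappa|\ge3$ and $|\kappa_0|\ge N-3$, with opposite signs. There are only $N$ terms, so one machine has $N-3$ copies of $f$ and the other has three further values. Their labels sum to zero, so they are $a_{g1},a_{g2},a_{g3}$ for some $g$.

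By (6) and Lemma 1, each ordering of these three values gives two dead heats. The value run first occupies position 1 or 2. The middle value occupies position $3+\alpha_{\text{first}}$, and the last occupies position $N-\alpha_{\text{last}}$. We can now list the sets of positions that carry marked values.

- A triple of type (b) gives the singletons $\{1\}$, $\{2\}$, $\{3\}$, $\{N-1-b\}$ and $\{N-b\}$. As $b$ varies, these are exactly the positions in $[N]$ that are not vertices.
- A triple of type (a) gives the edge $\{k,l\}$, the pair $\{k,\ N-l+k+1\}$, and pairs containing 1 or 2. Since $N-l+k+1>V+3$, each pair other than the edge contains a position that is not a vertex.

For independent fair signs, $E|\xi|=E|\xi+\xi'|=1$. So a dead heat contributes $|\mathcal A|^{-N}/n$ to $H(\pi)$ if one of its marked positions holds a risky project, and it contributes nothing otherwise. By the list above, all dead heats contribute if and only if the safe positions in $[N]$ form an independent set of vertices.

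There are always at least $K$ safe positions in $[N]$, and there are exactly $K$ if a safe project is last. By Proposition 1, the graph therefore has an independent set of size $K$ if and only if the safe positions in $[N]$ of a flowtime-minimizing order form an independent set of vertices. Multiplying the yield times by $n$ makes them integers, bounded by a polynomial in $n$. This proves the assertion about $\Phi$.

For discounted utility, return to the yield times before this multiplication, and let $T=n(1+\max\mathcal A)$. This bounds every completion time. Distinct values of $\Phi$ differ by at least $|\mathcal A|^{-N}/(2n)$. After the yield times are multiplied by $\gamma$, the utility of $\pi$ lies between

$$n-\rho\gamma\Phi(\pi)\qquad\text{and}\qquad n-\rho\gamma\Phi(\pi)+n(\rho\gamma T)^2/2.$$

Choose a rational $\gamma>0$, of polynomial length, with $\rho\gamma<|\mathcal A|^{-N}/(nT)^2$. Every optimal order then minimizes $\Phi$. ∎

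We turn to Theorem 3. The obstacle is that starting times are not concave functions of the yield times, so we replace them by quantities that are. For a set $J$ of projects and an integer $\mu\ge m$, define

$$W_J(t)=\sum_{i=1}^m\min(\tau_i,t)+\sum_{j\in J}\min(X_j,t),\qquad \ell_\mu(J)=\max\{t\ge0:W_J(t)\ge\mu t\}.$$

The function $W_J$ is bounded and concave, with $W_J(0)=0$. Hence $W_J(t)\ge\mu t$ exactly when $t\le\ell_\mu(J)$. It is also jointly concave in $t$ and the yield times. Therefore $\ell_\mu(J)$ is a symmetric, increasing and concave function of $(X_j)_{j\in J}$.[4]

**Lemma 2:**

a. Under $\pi^*$, $S_i\le\ell_m([i-1])$.

b. Suppose a strategy selects a project after all those in $J$, and starts it at time $s$. Then

$$\ell_m(J)\le ms\qquad\text{and}\qquad \ell_m(J)\le3\max\{s,\ell_{m+2}(J)\}.$$

**Proof:** Before $S_i$, every machine is either unavailable or working on a project in $[i-1]$. Thus $W_{[i-1]}(S_i)\ge mS_i$, which is (a).

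For (b), regard $\tau_i$ as the first item on machine $i$, followed by the yield times of its projects in $J$. On the machine used at time $s$, the items sum to at most $s$. On every other machine, the items before the last sum to at most $s$. So $W_J(t)\le ms+(m-1)t$, which gives the first inequality.

It also follows that at most $m-1$ items exceed $s$. Let $t_0=\max\{s,\ell_{m+2}(J)\}$. For $t\ge t_0$,

$$W_J(t)\le(m+2)t_0+(m-1)(t-t_0)=3t_0+(m-1)t.$$

This gives the second inequality. ∎

The next lemma shows that adaptive selection cannot improve on $\pi^*$ for the concave substitute.

**Lemma 3:** Assume (C). If $J$ is the set of the first $k$ projects selected by a strategy, then

$$E[c(\ell_m([k]))]\le E[c(\ell_m(J))].$$

**Proof:** For $0\le i\le k$, let $J_i$ consist of the first $i$ projects selected and the $k-i$ lowest numbered other projects. Then $J_0=[k]$ and $J_k=J$.

Condition on the random device and the outcomes of the first $i$ selections. This determines the next selection $j$, and the unselected projects remain independent with their original laws. If $j\in J_i$, then $J_{i+1}=J_i$. Otherwise $J_{i+1}$ is obtained from $J_i$ by replacing an unselected project $j'<j$ with $j$. With the other yield times fixed, $c(\ell_m(\cdot))$ is increasing and concave in the replaced coordinate. By (C), its expectation does not fall. ∎

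The last lemma shows that, with one additional machine, the concave substitute can be compared with any strategy at the cost of a logarithm.

**Lemma 4:** Assume (C), and put $L_j=\ell_{m+1}([j-1])$. For every strategy,

$$\sum_jE[c(L_j)]\le(1+\ln m)\sum_jE[c(s_j)].$$

**Proof:** Fix $t>0$ and write $\psi_j(t)=E[\min(X_j,t)]$. By starting at $s_j$ instead of 0, project $j$ receives less work before time $t$. The shortfall is

$$r_j=\min(X_j,t)-\min(X_j,(t-s_j)^+),\qquad 0\le r_j\le s_j.$$

Work and unavailability in $[0,t]$ total at most $mt$. So for every $p$,

$$W_{[p]}(t)-\sum_{j\le p}r_j\le mt.$$

A project with $s_j\le t/m$ and $r_j>0$ is running at time $t$. There are at most $m$ such projects, and their shortfalls total at most $t$. Consequently

$$\sum_{j\le p}r_jI(s_j>t/m)\ \ge\ \big(W_{[p]}(t)-(m+1)t\big)^+\ \ge\ \sum_{j\le p}\min(X_j,t)\,I(L_j\ge t).\tag{7}$$

The last sum contains just those increments of $W_{[j]}(t)$ that occur after it has reached $(m+1)t$.

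Both $s_j$ and $L_j$ are independent of $X_j$. Since $\psi_j$ is concave and vanishes at 0,

$$E[r_j|s_j]=\psi_j(t)-\psi_j((t-s_j)^+)\le\psi_j(t)\min(s_j/t,1).$$

Put $\chi(x)=\min(x,1)I(x>1/m)$. Taking expectations in (7) gives

$$\sum_{j\le p}\psi_j(t)\big\{E[\chi(s_j/t)]-\Pr(L_j\ge t)\big\}\ge0\qquad\text{for every }p.\tag{8}$$

By (C), $\psi_j(t)$ increases in $j$. If $\psi_j(t)=0$, then $X_1,\dots,X_j$ vanish almost surely, and so does $L_j$. For each $p$ with $\psi_p(t)>0$, multiply (8) by $1/\psi_p(t)-1/\psi_{p+1}(t)\ge0$, reading $1/\psi_{n+1}(t)$ as 0. Adding these inequalities yields

$$\sum_j\Pr(L_j\ge t)\le\sum_jE[\chi(s_j/t)].$$

Now integrate against $c'(t)\,dt$. For $t\ge s>0$, concavity gives $sc'(t)\le c(s)$, so

$$\int_0^\infty\chi(s/t)\,c'(t)\,dt=c(s)+\int_s^{ms}\frac{s\,c'(t)}{t}\,dt\le(1+\ln m)\,c(s).$$

For $s=0$ the integral vanishes. The lemma follows. ∎

**Proof of Theorem 3:** A strategy restricted to the projects in $[p]$ is a strategy for those projects, with the other outcomes absorbed into the random device. Under $\pi^*$, the starting times in $[p]$ do not depend on later projects. A decreasing vector of nonnegative weights is a nonnegative combination of the indicators of the sets $[p]$. It is therefore enough to treat $v_j=1$.

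Let $s_{(1)}\le\dots\le s_{(n)}$ be the starting times of the strategy. Lemma 2(a), Lemma 3 and the first inequality of Lemma 2(b) give

$$E[c(S_i)]\le E[c(ms_{(i)})]\le m\,E[c(s_{(i)})].$$

Summing over $i$ gives the factor $m$.

For the other factor, fix $i$ and put $p=\lceil(n+i)/2\rceil$ and $p'=\lfloor(n+i)/2\rfloor$. Let $J$ be the first $i-1$ projects that the strategy selects from $[p]$. Its $i$th selection from $[p]$ is among its first $i+n-p=p'$ selections overall, and so starts no later than $s_{(p')}$. Removing project $p$ lowers $W_{[p]}(t)$ by at most $t$, so

$$\ell_{m+2}(J)\le\ell_{m+2}([p])\le\ell_{m+1}([p-1])=L_p.$$

Apply Lemma 2(a), Lemma 3 for the strategy restricted to $[p]$, and the second inequality of Lemma 2(b). This gives

$$E[c(S_i)]\le E[c(\ell_m(J))]\le3E[c(s_{(p')})]+3E[c(L_p)].$$

As $i$ runs through $[n]$, each value of $p$ and each value of $p'$ occurs at most twice. By Lemma 4,

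$$\sum_iE[c(S_i)]\le6\sum_jE[c(s_j)]+6\sum_jE[c(L_j)]\le(12+6\ln m)\sum_jE[c(s_j)].\qquad∎$$

## 6.0 Conclusions

First and second order dominance have different consequences for parallel search. With equal rewards, the former identifies an optimal order. The latter is compatible with any optimal arrangement of all but the last project, and it leaves an NP-hard problem on two machines. It does guarantee a waiting cost within a factor of the adaptive optimum that depends only on the number of machines.

The utility differences in Theorems 1 and 2 are very small. Those theorems concern exact optimality among orders, and they give no hardness of approximation. The best factor in Theorem 3 remains open: on two machines it lies between $95/94$ and 2, and we do not know whether it is bounded independently of $m$. The complexity of finding an optimal adaptive strategy under (B.3)′ is also left open.

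## Footnotes

[1] All statements about that work, including its numbering, refer to the 1987 discussion paper.

[2] Her (B.3)′ compares $X_j$ with the conditional laws of $X_{j+1}$ given the reward, and it adds a convexity requirement. It implies the condition stated here. For constant rewards the two are equivalent under (A.1).

[3] The gap recursion is standard in two-machine scheduling. Proposition 1 is in the spirit of Weiss [1990], who traces the failure of single-machine rules on parallel machines to the end of the schedule.

[4] When all $\tau_i=0$, $\ell_m(J)$ is the longest time for which $J$ can keep $m$ machines busy if preemption is allowed, by the wrap-around rule of McNaughton [1959]. Volume comparisons with truncated times, and comparisons made after halving the number of remaining jobs, are used by Im, Moseley and Pruhs [2015] and by Gupta, Moseley and Zhou [2023].
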